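# Optimal Rates of Newton-like Methods for Generalized Equations under the Center Kantorovich Condition: An Exponential Gap between the Aubin Property and Strong Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized equation $0\in F(x)+G(x)$ in Banach spaces, assuming that the inverse of its linearization at the starting point has the Aubin property on the Kantorovich ball. Let $l$ and $l_0$ be the Lipschitz and center-Lipschitz constants of $F'$, scaled by the Aubin modulus, and let $\eta$ bound the first step. The condition $l_0\eta\le 1/2$ guarantees a solution. For fixed $l/l_0>1$ we determine how fast it can be found, in the worst case over all spaces and all such problems. After $n$ evaluations, the optimal residual has order $n^{-3}$ and the optimal distance to the solution set has order $n^{-1}$. Explicit Newton-like methods attain these rates. The lower bounds hold for all randomized methods that know $G$ and use derivatives of $F$ of any order; they are proved in polyhedral normed spaces whose dimension grows with $n$. Under strong regularity with the same constants, both quantities can be made to decrease geometrically. We also find the optimal rate for general concave moduli of continuity, keeping the center condition Lipschitz.

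*Key words and phrases.* Generalized equation; Newton-like methods; Aubin property; strong regularity; semi-local convergence; oracle complexity.

## 1. Introduction

Let $B_1,B_2$ be Banach spaces, let $D\subset B_1$ be open and convex, let $F:D\to B_2$ be continuously differentiable, and let $G:B_1\rightrightarrows B_2$ have closed graph. The problem is to solve

$$F(x)+G(x)\ni 0. \tag{1.1}$$

Regmi, Argyros, George and Warden [14] analyze the Newton-like method (NLM)

$$F(x_k)+L_k(x_{k+1}-x_k)+G(x_{k+1})\ni 0. \tag{1.2}$$

It includes Newton's method ($L_k=F'(x_k)$), the modified Newton method ($L_k=F'(x_0)$), and the secant and Kurchatov methods. Their aim is to compare such methods under one set of hypotheses: the Aubin property of a linearization, a center condition at $x_0$, and a continuity condition on $F'$. We ask how fast the best method is under hypotheses of this kind.

Kantorovich-type theorems for (1.1) are known under Robinson's strong regularity [16], see [8, 11], and under the Aubin property, see [1, 5, 15]. The two theories run in parallel. The constant $1/2$ and the quadratic rate carry over, and the Aubin property appears to cost only the uniqueness of the iterates.

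A second line of work replaces the Lipschitz constant $l$, where possible, by the smaller center-Lipschitz constant $l_0$ [2]. The weakest criterion of this type that guarantees a solution is $l_0\eta\le1/2$. For ordinary equations, the gap between such existence criteria and the convergence criteria for Newton's method is studied in [4, 9].

We show that under this weakest criterion the parallel between the two theories fails. Fix $l/l_0>1$ and put $\delta=1/2-l_0\eta$. The first two rows below are worst cases over $\delta\ge0$. The last row holds for $\delta>0$ and target accuracy $\varepsilon\le\delta$, up to an additive $O(\log\log(1/\varepsilon))$.

| | Strong regularity | Aubin property |
|---|---|---|
| residual after $n$ evaluations | $O(e^{-cn})$ | $\Theta(n^{-3})$ |
| distance to the solutions after $n$ evaluations | $O(e^{-cn})$ | $\Theta(n^{-1})$ |
| evaluations needed with margin $\delta$ | $O(\log(1/\delta))$ | $\Theta(\delta^{-1/3})$ |

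When $l=l_0$, Newton's method converges at least geometrically under the Aubin property as well. Thus an arbitrarily small excess of $l$ over $l_0$ changes the optimal rate from geometric to polynomial. The new rates are attained by NLM with $L_k$ a convex combination of $F'(x_0)$ and $F'(x_k)$. The lower bounds already hold for smooth equations with nonnegativity constraints. They are worst-case statements over norms and dimensions, and we do not claim them for Hilbert spaces or for a fixed dimension.

Lower bounds for Newton-type iterations go back to [17]. Recently, Jang and Ryu [10] showed that higher derivatives do not accelerate fixed-point iteration for smooth contractions, with no Kantorovich condition on the starting point. Yudin and Gasnikov [18] gave lower bounds for Gauss–Newton methods. We know of no earlier result that separates the two regularity hypotheses within Kantorovich's conditions.

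Several of our tools are standard: the set-valued contraction argument [6], majorizing sequences and Newton continuation [13], and hiding a chain of coordinates from an algorithm [3, 12]. The new ingredients are the step rule of Theorem 3.3 and the construction in Theorem 4.1.

Section 2 fixes the terminology, Section 3 contains the convergence results, Section 4 proves optimality, and Section 5 concludes.

## 2. Mathematical Background

Closed balls are written $H[z,\rho]$. Put $M=F'(x_0)$ and

$$S=\big(F(x_0)+M(\cdot-x_0)+G\big)^{-1},\qquad T(x)=F(x_0)+M(x-x_0)-F(x).$$

The graph of $S$ is closed, and $x$ solves (1.1) exactly when $x\in S(T(x))$. Let $\operatorname{err}(x)$ be the distance from $x$ to the solution set of (1.1), and let $\operatorname{res}(x)=d(0,F(x)+G(x))$. If $x\in S(y)$, then $y-T(x)\in F(x)+G(x)$, so

$$\operatorname{res}(x)\le\|T(x)-y\|. \tag{2.1}$$

**Definition 2.1.** The operator $S$ has the *Aubin property* with modulus $\lambda$ on $V\subset B_2$ for $U\subset B_1$ if, for all $y,y'\in V$ and $x\in S(y)\cap U$, there is $x'\in S(y')$ with $\|x'-x\|\le\lambda\|y'-y\|$.

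The formulation with the excess used in [14] implies this one for every larger modulus, and for the same modulus if $\dim B_1<\infty$. *Strong regularity* means that $S$ has a single-valued Lipschitz localization [7, 16].

**Definition 2.2.** A *method* knows the spaces, $D$, $G$, $x_0$, $F(x_0)$, $M$, and the first iterate and constants appearing in the conditions of Section 3. In one *call* it names a closed segment in $D$, possibly a single point, and receives the germ of $F$ along that segment. It may use randomization, unlimited memory and unlimited computation. It finally returns a point $\hat x\in D$.

One call supplies $F(x)$ and all its derivatives, or a divided difference $[x,z;F]=\int_0^1F'(z+\theta(x-z))\,d\theta$. Subproblems such as (1.2) are free.

## 3. Convergence

Suppose that the Aubin modulus is $\lambda$ and that $\lambda\|F'(x)-M\|\le l_0\|x-x_0\|$. Multiplying the norm of $B_1$ by $l_0$ and that of $B_2$ by $\lambda l_0$ makes both constants equal to $1$. We also translate $x_0$ to $0$ and write $U=H[0,1]\subset B_1$.

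Assume:

$(C_1)$ $U\subset D$, and there is $x_1\in S(0)$ with $\|x_1\|\le\eta=\frac12-\delta$, where $0\le\delta\le\frac14$.

$(C_2)$ $S$ has the Aubin property with modulus $1$ on $H[0,1]\subset B_2$ for $U$.

$(C_3)$ $\|F'(x)-M\|\le\|x\|$ for $x\in U$.

$(C_4)$ $\|F'(x)-F'(z)\|\le\|x-z\|+v(\|x-z\|)$ for $x,z\in U$, where $v:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $v(0)=0$.

The *Lipschitz case* is $v(r)=(\kappa-1)r$ with $\kappa=l/l_0\ge1$. The restriction $\delta\le1/4$ is harmless, since $\eta$ is only an upper bound. The restriction $\delta\ge0$ is needed for solvability, as the scalar equation $x-\eta-x^2/2=0$ shows. Put $V(d)=\int_0^dv(r)\,dr\le d\,v(d)$.

**LEMMA 3.1.** *Assume $(C_1)$–$(C_4)$. Let $x\in S(y)$, $\|x\|\le t$, $\|y\|\le t$ and $\|T(x)-y\|\le r$. Let $\tau\in[0,1]$ satisfy $\tau t<1$, put $d=r/(1-\tau t)$, and suppose that $t+d\le1$. Then*

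$$F(x)+\big((1-\tau)M+\tau F'(x)\big)(x^+-x)+G(x^+)\ni0 \tag{3.1}$$

*has a solution with $\|x^+-x\|\le d$. For every such solution there is $y^+$ with $x^+\in S(y^+)$, $\|x^+\|\le t+d$, $\|y^+\|\le t+d$ and*

$$\|T(x^+)-y^+\|\le(1-\tau)td+\tfrac12d^2+\tau V(d).$$

*Proof.* Put $\ell(z)=T(x)+\tau T'(x)(z-x)$. Then (3.1) says that $x^+\in S(\ell(x^+))$, and $\ell$ has Lipschitz constant at most $\tau t$.

Start from $z_0=x$, $u_0=y$. Set $u_{j+1}=\ell(z_j)$ and use $(C_2)$ to choose $z_{j+1}\in S(u_{j+1})$ with

$$\|z_{j+1}-z_j\|\le\|u_{j+1}-u_j\|\le r(\tau t)^j.$$

These bounds sum to $d$, so all points stay in the unit balls and the construction continues. The limit of $z_j$ is a solution within distance $d$ of $x$.

For any such solution put $y^+=\ell(x^+)$ and $h=x^+-x$. Then $\|y^+-y\|\le r+\tau td=d$, and

$$T(x^+)-y^+=\int_0^1\Big[(1-\tau)T'(x+\theta h)+\tau\big(T'(x+\theta h)-T'(x)\big)\Big]h\,d\theta .$$

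By $(C_3)$ and $(C_4)$, the norm of this integral is at most $(1-\tau)(td+d^2/2)+\tau(d^2/2+V(d))$. ∎

Given parameters $\tau_k$, define $t_1=\eta$, $r_1=\eta^2/2$ and

$$d_k=\frac{r_k}{1-\tau_kt_k},\qquad t_{k+1}=t_k+d_k,\qquad r_{k+1}=(1-\tau_k)t_kd_k+\tfrac12d_k^2+\tau_kV(d_k).$$

A *run* is any sequence that starts at $x_1$ and solves (1.2) with

$$L_k=(1-\tau_k)M+\tau_kF'(x_k),\qquad\|x_{k+1}-x_k\|\le d_k .$$

Each step costs one call. Apply Lemma 3.1 repeatedly, starting with $y_1=0$. As long as $\tau_k\in[0,1]$ and $t_{k+1}\le1$, every run can be continued and satisfies $\operatorname{res}(x_k)\le r_k$. If this holds for all $k$ and $r_k\to0$, then $x_k$ converges to a solution, because the graph of $S$ is closed.

With $g_k=1-t_k$ the recursion becomes

$$r_{k+1}=r_k-d_kg_k+\tfrac12d_k^2+\tau_kV(d_k). \tag{3.2}$$

Summation gives

$$0<r_k=\tfrac12g_k^2-\delta+\Lambda_k,\qquad\Lambda_k=\sum_{i<k}\tau_iV(d_i). \tag{3.3}$$

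So each use of a new derivative consumes part of the margin $\delta$. For $v=0$ and $\tau_k=1$, (3.3) is Kantorovich's majorizing recursion. The choice $\tau_k=0$ gives the following classical estimate.

**LEMMA 3.2.** *Assume $(C_1)$–$(C_4)$. With $\tau_k=0$ for all $k$, every run converges to a solution $x^*\in U$, and*

$$\|x_k-x^*\|\le e_k:=g_k-\sqrt{2\delta}\le\frac2{k+3}.$$

*Proof.* Here $d_k=r_k=\frac12e_k(g_k+\sqrt{2\delta})$ and $e_{k+1}=e_k-r_k$. Induction gives $0<e_{k+1}\le e_k-e_k^2/2$, so $1/e_{k+1}\ge1/e_k+1/2$. Finally, $e_1\le1/2$ and $\sum_{j\ge k}d_j=e_k$. ∎

We now define the faster method. Fix an integer $N\ge4$ and put $\Delta=N^{-2}$ and $\omega=\Delta+2v(\Delta)$. Choose the step bounds as follows:

- if $r_k>\Delta$, take $d_k=r_k$;
- if $r_k\le\Delta$ and $g_k\ge\omega$, take $d_k=\min\{\Delta,\,r_k/g_k\}$;
- if $r_k\le\Delta$ and $g_k<\omega$, stop.

In the first two cases set $\tau_k=(1-r_k/d_k)/t_k$. These numbers depend only on $\eta$, $v$ and $N$.

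**THEOREM 3.3.** *Assume $(C_1)$–$(C_4)$. The method above is well defined, and every run has the following properties.*

(i) *Within $6N$ steps it reaches a point with*

$$\operatorname{res}(x_k)\le\min\big\{N^{-2},\;N^{-4}+4N^{-1}v(N^{-2})\big\}.$$

(ii) *Suppose that $v(N^{-2})\le1/(4N)$ and $\delta>N^{-4}+4N^{-1}v(N^{-2})$. Then the run never stops and converges to a solution $x^*\in U$. All steps after the first $5N$ are Newton steps. In the Lipschitz case, $\|x_k-x^*\|$ and $\operatorname{res}(x_k)$ are at most $2^{-2^j}$ for $k\ge5N+1+j$.*

*Proof.* While $r_k>\Delta$ we have $\tau_k=0$, so Lemma 3.2 applies. It gives $e_k\le1/N$ at $k=2N-3$, and each further step of this kind lowers $e_k$ by more than $N^{-2}$. Hence this initial stage has fewer than $3N$ steps.

Suppose now that $r_k\le\Delta$ and $g_k\ge\omega$. Then $r_k\le d_k\le r_k/g_k$, so $\tau_k\in[0,1]$. Also $d_k\le\Delta\le g_k$, so $t_{k+1}\le1$. Since $\frac12d_k^2+V(d_k)\le\frac12d_k\omega$, equation (3.2) gives

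$$r_{k+1}\le r_k-\tfrac12d_kg_k. \tag{3.4}$$

In particular, the first rule is never used again.

If $d_k=r_k/g_k$, then $\tau_k=1$ and the step is a Newton step. In that case $r_{k+1}\le d_k\omega/2$. Unless the run stops, it follows that $r_{k+1}/g_{k+1}\le d_k/2$. So all later steps are Newton steps, and each at least halves $d_k$ and, by (3.4), $r_k$.

Between the initial stage and the Newton stage there are $J$ steps with $d_k=\Delta$. At the $j$-th of them counted from the end, $g_k\ge j\Delta$. Summing (3.4) yields $\Delta^2J(J+1)/4\le\Delta$, so $J\le2N$. Therefore, at all times,

$$\Lambda_k\le(2N+2)\Delta v(\Delta)\le3v(\Delta)/N.$$

If the run stops at $k$ and $v(\Delta)\le1/(4N)$, then (3.3) gives

$$r_k+\delta\le\tfrac12\omega^2+\Lambda_k\le\Delta^2+4v(\Delta)^2+3v(\Delta)/N\le N^{-4}+4v(\Delta)/N. \tag{3.5}$$

If it stops and $v(\Delta)>1/(4N)$, then $r_k\le\Delta<4v(\Delta)/N$. If it does not stop within $6N$ steps, it has made at least $N$ Newton steps, so $r_k\le2^{-N}\Delta\le N^{-4}$. In every case $r_k\le\Delta$, and (i) follows.

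Under the hypotheses of (ii), inequality (3.5) is impossible. Thus the run never stops, and it converges by the halving property. In the Lipschitz case, a Newton step has $r_{k+1}=\kappa d_k^2/2$ and $g_{k+1}\ge\omega\ge\kappa\Delta$. Hence $d_{k+1}/\Delta\le\frac12(d_k/\Delta)^2$. After $j$ Newton steps, $d_k\le2\Delta\,2^{-2^j}$. It remains to use $\|x_k-x^*\|\le2d_k$, $r_k\le d_k$ and $\Delta\le1/16$. ∎

For comparison, replace $(C_2)$ by the following condition, which holds under strong regularity with the same modulus and radius.

$(C_2')$ There is a $1$-Lipschitz map $S_0:H[0,1]\to B_1$ with $S_0(0)=x_1$ and $S_0(y)\in S(y)$.

The method may use $S_0$. Under strong regularity, $S_0(y)$ is just the unique local solution.

**THEOREM 3.4.** *Assume $(C_1)$, $(C_2')$, $(C_3)$, and $(C_4)$ in the Lipschitz case. Put $c=1/(16\kappa)$. There is a method,* *using one call and one linearized subproblem per step, whose iterates $z_k$ satisfy*

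$$\max\{\operatorname{err}(z_k),\operatorname{res}(z_k)\}\le4(1-c)^{k-1}\qquad(k\ge2).$$

*If $\delta>0$, both quantities are also at most $2\cdot24^{-2^j}$ at $k=k_0+j$, $j\ge0$, where $k_0\le2+8\kappa\log(1/(2\delta))$.*

*Proof.* Put

$$\omega_*=\sqrt{2\delta},\qquad\omega_k=\max\{(1-c)^{k-1},\omega_*\},\qquad\theta_k=\frac{1-\omega_k^2}{2\eta},\qquad R_k=\frac{2\eta}{1+\omega_k}.$$

Then $\theta_k\in[0,1]$, $\eta+\theta_kR_k^2/2=R_k$, $\theta_kR_k=1-\omega_k$ and $R_k\le1-\omega_k/2$. So $x\mapsto S_0(\theta_kT(x))$ is a contraction of $H[0,R_k]$ with constant $1-\omega_k$. Let $p_k$ be its fixed point; in particular $p_1=x_1$. Since $\|T\|\le1/2$ on $U$,

$$\|p_{k+1}-p_k\|\le\frac{\theta_{k+1}-\theta_k}{2\omega_{k+1}}\le\frac{\omega_k^2-\omega_{k+1}^2}{\omega_{k+1}}\le3(\omega_k-\omega_{k+1}).$$

Hence $p_k$ converges to a solution $x^*$, and $\|p_k-x^*\|\le3(\omega_k-\omega_*)$.

Put $z_1=x_1$ and $\ell_k(z)=T(z_k)+T'(z_k)(z-z_k)$. Define $z_{k+1}$ by

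$$z_{k+1}=S_0\big(\theta_{k+1}\ell_k(z_{k+1})\big).$$

We show by induction that this is well defined and that $\|z_k-p_k\|\le\omega_k/(24\kappa)$.

As $\omega_k-\omega_{k+1}\le\omega_{k+1}/(15\kappa)$, the induction hypothesis gives $e:=\|z_k-p_{k+1}\|\le\omega_{k+1}/(4\kappa)$. Thus $z_k\in U$ and $\theta_{k+1}\|T'(z_k)\|\le1-\frac34\omega_{k+1}$. Consequently,

$$\theta_{k+1}\|\ell_k(z)-T(p_{k+1})\|\le\tfrac12\kappa e^2+\big(1-\tfrac34\omega_{k+1}\big)\|z-p_{k+1}\|.$$

Put $\rho_{k+1}=2\kappa e^2/(3\omega_{k+1})\le e/6$. For $z\in H[p_{k+1},\rho_{k+1}]$ the right side is at most $\rho_{k+1}$, and $\theta_{k+1}\ell_k(z)$ lies in the domain of $S_0$. The contraction principle gives $z_{k+1}$ in this ball. The same Lipschitz bound shows that the defining equation has no other solution. Since $\rho_{k+1}\le\omega_{k+1}/(24\kappa)$, the induction is complete.

By (2.1), $\operatorname{res}(z_k)\le2\rho_k+(1-\theta_k)/2$, and $(1-\theta_k)/2\le\omega_k^2-\omega_*^2$. So both $\operatorname{res}(z_k)$ and $\|z_k-x^*\|$ are at most $2\rho_k+3(\omega_k-\omega_*)$.

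Let $k_0$ be the first index with $\omega_{k_0}=\omega_*$, with $k_0=\infty$ if $\delta=0$. For $k\le k_0$ we have $\rho_k\le\omega_k/(24\kappa)\le(1-c)^{k-1}/2$. For $k\ge k_0$ we have $p_k=x^*$, $\rho_{k+1}\le\rho_k/6$ and $\kappa\rho_{k+1}/\omega_*\le(\kappa\rho_k/\omega_*)^2$. Both assertions follow. ∎

## 4. Optimality

For $v$ as in $(C_4)$, put

$$\psi(m)=\min\{m^{-2},\;m^{-1}v(m^{-2})\}.$$

**THEOREM 4.1.** *Let $v\not\equiv0$, let $n\ge0$ be an integer, and put $m=n+1$. Let $0\le\delta\le10^{-5}\psi(m)$. There are a finite-dimensional $\ell^1$-space $B_1$, a finite-dimensional space $B_2$, and a finite family of $C^\infty$ operators $F$ on $D=\{x:\|x\|<2\}$ with the following properties. Let $G(x)=\{0\}$ for $x\ge0$ and $G(x)=\emptyset$ otherwise.*

(a) *All members satisfy $(C_1)$–$(C_4)$, with the same $F(0)$, $M$ and $x_1$.*

(b) *For every method making at most $n$ calls there is a member for which, with probability at least $9/10$,*

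$$\operatorname{res}(\hat x)>10^{-5}\psi(m)\qquad\text{and}\qquad\operatorname{err}(\hat x)\ge\frac1{30m}.$$

The construction works as follows. Part of the mass of $x$ sits on sets of letters, and it feeds itself with a factor close to one. On each pass, $F$ adds the next letter of a hidden word to these sets. Moving the mass back raises $\|x\|$ and exhausts the margin, so an approximate solution must contain the whole word. A call, however, reveals only one letter.

*Proof.* Put

$$a=\frac1{10m},\qquad b=\min\Big\{\frac a{20},\frac{v(a^2)}4\Big\}>0.$$

Concavity gives $v(a^2)\ge v(m^{-2})/100$, and hence

$$ab/12\ge2\cdot10^{-5}\psi(m). \tag{4.1}$$

Fix an integer $K\ge m+2480m^2/a^2$. We call $1,\dots,K$ *letters*. The symbol $u$ always denotes a set of at most $31m$ letters.

*Step 1: the spaces.* In $B_2=\mathbb R\times\mathbb R\times\mathbb R^K$ consider the vectors

$$c_*=(1,0,0),\qquad c_u=(0,1,b\mathbf 1_u),\qquad f_i=(0,0,\mathbf 1_{\{i\}}).$$

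Let $\mathcal E$ consist of these vectors and their negatives. Give $B_2$ the norm whose unit ball is the convex hull of $\mathcal E$. Let $B_1=\ell^1(\mathcal E)$, with coordinates $x(c)$, and abbreviate $x(c_u)$ to $x(u)$. Define

$$Mx=\sum_{c\in\mathcal E}x(c)\,c,\qquad y_0=\big(\eta-\tfrac12a^2\big)c_*+\tfrac12a^2c_\emptyset .$$

Since $\mathcal E$ is symmetric, every $y\in B_2$ equals $Mz$ for some $z\ge0$ with $\|z\|=\|y\|$. Therefore

$$S(y)=\{x\ge0:Mx=y_0+y\}$$

has the Aubin property with modulus $1$ everywhere. The coefficients in the definition of $y_0$ give a point $x_1\in S(0)$ of norm $\eta$.

*Step 2: the operators.* Let $\gamma=(\gamma_1,\dots,\gamma_m)$ be a word of distinct letters. The *level* of $u$ is the largest $k\in\{0,\dots,m\}$ with $\gamma_1,\dots,\gamma_k\in u$. For $0\le k<m$, let $\mu_k(x)$ be the sum of $x(u)$ over all $u$ of level $k$ with $|u|<31m$.

Choose $h\in C^\infty(\mathbb R)$ with $h=0$ on $(-\infty,a^2/2]$, $h'=1$ on $[a^2,\infty)$, and $0\le h''\le4/a^2$. Then $0\le h'\le1$ and $h(\mu)\ge\mu-a^2$.

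Let $s(x)=\sum_ux(u)$, let $t(x)$ be the sum of all other coordinates, and put $\alpha=t+s/2$. Define

$$P(x)=\sum_ux(u)c_u+b\sum_{k=0}^{m-1}h(\mu_k(x))f_{\gamma_{k+1}},$$

$$T(x)=\tfrac12t(x)^2c_*+\alpha(x)P(x),\qquad F(x)=Mx-y_0-T(x).$$

Then $F(0)=-y_0$ and $F'(0)=M$. Thus $S$ and $T$ agree with the notation of Section 2, and $(C_1)$, $(C_2)$ hold.

If $u$ occurs in $\mu_k$, then $\gamma_{k+1}\notin u$ and $|u|<31m$. Hence the partial derivative

$$\partial_uP(x)=\big(1-h'(\mu_k)\big)c_u+h'(\mu_k)\,c_{u\cup\{\gamma_{k+1}\}}$$

lies in the unit ball. If $u$ occurs in no $\mu_k$, then $\partial_uP=c_u$.

Take $x,z\in U$ and write $r=\|x-z\|=r'+r''$, where $r''=\sum_u|x(u)-z(u)|$. Then $\|P(x)-P(z)\|\le r''$ and $|\alpha(x)-\alpha(z)|\le r'+r''/2$. Moreover,

$$\|\partial_uP(x)-\partial_uP(z)\|\le b\min\{1,4r/a^2\}\le v(r).$$

The last inequality uses $4b\le v(a^2)$, together with concavity of $v$ for $r\le a^2$ and monotonicity for $r\ge a^2$.

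The partial derivatives of $T$ are

$$\partial_uT=\tfrac12P+\alpha\,\partial_uP,\qquad\partial_cT=t\,c_*+P\quad\text{for the other coordinates }c.$$

The estimates above, with $P(0)=0$ and $|\alpha|\le1$ on $U$, show that each of them has norm at most $\|x\|$ at $x$ and changes by at most $r+v(r)$ between $x$ and $z$. The norm of an operator on $\ell^1$ is its largest column norm. This proves $(C_3)$, $(C_4)$, and hence (a).

*Step 3: approximate solutions contain the whole word.* Let $\nu(x)$ be the sum of $x(u)$ over the sets of level $m$. We claim that

$$x\ge0,\quad\xi:=\|F(x)\|+\delta\le ab/12\quad\Longrightarrow\quad\nu(x)\ge0.4\,a. \tag{4.2}$$

Note that $\xi\le a^2/240$. Put $\sigma=t+s=\|x\|$. Let $q$ be the sum of the coordinates of $x$ at the vectors $-c_*$, $-c_u$ and $\pm f_i$. We apply three linear functionals to $-F(x)=y_0+T(x)-Mx$. Each is bounded by $1$ in modulus on $\mathcal E$, and so has norm at most $1$.

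The first is the sum of the first two components. Its values at $y_0$ and $T(x)$ are $\eta$ and $\sigma^2/2$, and its value at $Mx$ is at most $\sigma-q$. Therefore

$$\tfrac12(1-\sigma)^2+q\le\xi.$$

In particular, $q\le\xi$ and $|1-\sigma|\le a/10$.

The second functional is the second component. It gives

$$\big|(1-\alpha)s-\tfrac12a^2\big|\le\|F(x)\|+q\le2\xi,$$

so $0.49a^2\le(1-\alpha)s\le0.51a^2$. Since $1-\alpha=1-\sigma+s/2$ is within $a/10$ of $s/2$, it follows that

$$0.8a\le s\le1.2a,\qquad0.4a\le1-\alpha\le0.7a. \tag{4.3}$$

The third functional pairs the last component with $\zeta\in\mathbb R^K$, where $\zeta_i=1$ for the letters of $\gamma$ and $\zeta_i=-1$ otherwise. Its norm is at most $1$ because $31mb\le1$. With $\zeta(u)=\sum_{i\in u}\zeta_i$, it gives

$$\alpha\sum_kh(\mu_k)-(1-\alpha)\sum_ux(u)\zeta(u)\le\frac{2\xi}b\le\frac a6. \tag{4.4}$$

Let $\pi$ be the sum of $x(u)$ over the sets of level less than $m$ with $|u|=31m$. Then $s=\sum_k\mu_k+\nu+\pi$, and so

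$$\sum_kh(\mu_k)\ge s-\nu-\pi-a/10.$$

We always have $\zeta(u)\le m$, and $\zeta(u)\le-29m$ when $|u|=31m$. Thus

$$\sum_ux(u)\zeta(u)\le ms-30m\pi .$$

Insert both bounds into (4.4). By (4.3), the coefficient of $\pi$ is $30m(1-\alpha)-\alpha\ge0$, and the coefficient of $s$ is $\alpha-m(1-\alpha)\ge0.86$. Hence

$$0.86\cdot0.8a-\nu-0.1a\le a/6,$$

which proves (4.2).

*Step 4: a call reveals one letter.* Say that a letter $i$ is *heavy* at $z\in D$ if $\sum_{u\ni i}|z(u)|\ge a^2/2$. These sums add up to at most $31m\|z\|\le62m$. So at most $124m/a^2$ letters are heavy at any point.

Choose $\gamma$ uniformly at random, and fix the random seed of the method. We may assume that it makes exactly $n$ calls, and we regard its output as an $m$-th, degenerate, segment. Let $F_j$ be defined like $F$, but with only the terms $k<j$ in the second sum of $P$. Then $F_j$ depends only on $\gamma_1,\dots,\gamma_j$.

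Consider the auxiliary run in which call $j$ is answered using $F_j$. Its $j$-th segment depends only on $\gamma_1,\dots,\gamma_{j-1}$. Given these letters, $\gamma_j$ is uniform among at least $K-m$ others. The probability that, for some $j\le m$, the letter $\gamma_j$ is heavy at an endpoint of segment $j$ is therefore at most

$$m\cdot\frac{248m/a^2}{K-m}\le\frac1{10}.$$

Suppose that this does not happen. Then segment $j$ lies in the open convex set where $\sum_{u\ni\gamma_j}|z(u)|<a^2/2$. On that set $\mu_k<a^2/2$ for all $k\ge j$, so $F=F_j$ there. By induction on $j$, the actual run coincides with the auxiliary one. Its output satisfies

$$\sum_{u\ni\gamma_m}|\hat x(u)|<a^2/2\le a/20. \tag{4.5}$$

By averaging, there is a fixed $\gamma$ for which (4.5) holds with probability at least $9/10$ over the seed.

Assume (4.5). If $\operatorname{res}(\hat x)\le10^{-5}\psi(m)$, then $\hat x\ge0$, and (4.1) and (4.2) give $\nu(\hat x)\ge0.4a$. This contradicts (4.5). Likewise, (4.2) gives $\nu(x^*)\ge0.4a$ for every solution $x^*$. Hence $\|\hat x-x^*\|\ge0.35a\ge1/(30m)$, and (b) is proved. ∎

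In the corollaries, a method *guarantees* a bound on a class if it meets that bound with probability at least $1/2$ on every problem of the class. The classes range over all Banach spaces. The upper bounds are attained deterministically.

**COROLLARY 4.2.** *Fix $v\not\equiv0$, and consider all problems satisfying $(C_1)$–$(C_4)$ for some $\delta\in[0,1/4]$. Let $n\ge7\max\{6,1/v(1)\}$. Up to absolute constant factors, the best residual that can be guaranteed with $n$ calls is $\psi(n)$, and the best distance to the solution set is $1/n$.*

*Proof.* By concavity, $\psi(\beta m)\ge\beta^{-3}\psi(m)$ for $\beta\ge1$. The lower bounds now follow from Theorem 4.1 with $\delta=0$, and Lemma 3.2 gives the upper bound for the distance.

For the residual, use Theorem 3.3(i) with $N=\lfloor n/6\rfloor\ge n/7$. Since $N^{-1}v(N^{-2})\ge v(1)N^{-3}\ge N^{-4}$, the residual is at most $5\psi(N)\le5\cdot7^3\psi(n)$. ∎

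**COROLLARY 4.3.** *Consider the Lipschitz case with fixed $\kappa>1$, and let $0\le\delta\le1/4$ and $0<\varepsilon\le1/4$. Let $\mathcal N_{\rm res}$ and $\mathcal N_{\rm err}$ be the least numbers of calls that guarantee $\operatorname{res}(\hat x)\le\varepsilon$ and $\operatorname{err}(\hat x)\le\varepsilon$, respectively, under $(C_1)$–$(C_4)$. Put $\mathcal L=\log_2\log_2(1/\varepsilon)$. There are $c_1,c_2>0$, depending only on $\kappa$, such that*

$$c_1(\delta+\varepsilon)^{-1/3}-1\le\mathcal N_{\rm res}\le c_2\big[(\delta+\varepsilon)^{-1/3}+\mathcal L\big],$$

$$c_1\min\{\delta^{-1/3},\varepsilon^{-1}\}-1\le\mathcal N_{\rm err}\le c_2\big[\min\{\delta^{-1/3},\varepsilon^{-1}\}+\mathcal L\big].$$

*With $(C_2')$ in place of $(C_2)$, both numbers are at most $c_2\big[\log(1/(\delta+\varepsilon))+\mathcal L\big]$.*

*Proof.* Here $\psi(m)\ge\min\{1,\kappa-1\}m^{-3}$, so Theorem 4.1 gives the lower bounds.

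For the upper bounds, note that $N^{-4}+4N^{-1}v(N^{-2})\le4\kappa N^{-3}$. If $\delta>0$, Theorem 3.3(ii) with $N\ge4\kappa$ and $N^3>4\kappa/\delta$ bounds both numbers by $O(\delta^{-1/3}+\mathcal L)$. For every $\delta$, Theorem 3.3(i) gives $\mathcal N_{\rm res}=O(\varepsilon^{-1/3})$ and Lemma 3.2 gives $\mathcal N_{\rm err}=O(\varepsilon^{-1})$. The last assertion follows from Theorem 3.4. ∎

**REMARK 4.4.** For $v(r)=Cr^\theta$ with $0<\theta\le1$, the optimal residual in Corollary 4.2 has order $n^{-\max\{2,\,1+2\theta\}}$. By (3.3) and Lemma 3.2, the modified Newton method has residual $O(n^{-2})$ when $\delta=0$. It also has this residual uniformly in $\delta$, because $r_{k+1}=t_kr_k+r_k^2/2\le r_k$ gives $kr_{2k}\le e_k$. Thus new derivatives improve the worst-case order of the residual exactly when $\theta>1/2$. They never improve the worst-case order of the distance to the solution set.

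## 5. Conclusion

Under the center Kantorovich condition and the Aubin property, we have determined the optimal worst-case rate for every nonzero concave excess modulus $v$. A method of the form (1.2), whose parameters can be computed in advance, attains it. No use of memory, randomization, divided differences in integral form or higher derivatives improves its order.

In the Lipschitz case with $l>l_0$, the cost of a margin $\delta$ is of order $\delta^{-1/3}$ under the Aubin property, against $O(\log(1/\delta))$ under strong regularity. The reason is the term $\Lambda_k$ in (3.3). When $S$ is single-valued, correcting an overshoot undoes it. When $S$ is set-valued, the correction may carry the iterate still farther from $x_0$, and Theorem 4.1 shows that no method avoids this loss.

The optimal rates for Hilbert norms, for a fixed dimension, and for nonlinear center functions are not determined here.
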